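# CONTROL CONSTRAINTS AND SPURIOUS LOCAL MINIMIZERS FOR THE MAYER PROBLEM ON THE SPECIAL UNITARY GROUP

Claude

*Autonomous unpublished manuscript*

**Abstract.** For generic right-invariant control-affine systems on $SU(N)$ with $m\le N/4$ controls, we determine which compact control sets $U\subset\mathbb R^m$ create spurious local minimizers of Mayer problems with a long horizon. No convexity or regularity of $U$ is assumed. The answer depends on one number $\kappa(U)$, the essential infimum of the sum of the principal radii of curvature of the convex hull of $U$.

There are constants $c,C>0$, depending only on the system and on a bound for $U$, with the following properties. If the horizon $T$ satisfies $T\kappa(U)\ge C$, then the endpoint map is onto and is open, in the $L^1$ topology, at every measurable control. Consequently every $L^1$-local minimizer of the gate error is global. If $T\kappa(U)<c$, then for some target gate a constant control is a strict strong local minimizer with nonzero error. For these systems, $m\ge2$ and long horizons, the $\ell^p$ ball is thus free of spurious minimizers of the gate error exactly when $2\le p<\infty$.

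**Key words.** Optimal control, control constraints, Goh condition, open mapping theorem, quantum control landscape.

**AMS Mathematics Subject Classification 2020.** Primary 49K15. Secondary 93B05, 81Q93, 52A20.

## 1. Introduction

We study the Mayer problem

$$\min\{\varphi(x(T))\ :\ x(\cdot)\text{ solves (1.2)},\ x(T)\in K\} \tag{1.1}$$

on the group $G=SU(N)$, where $\varphi:G\to\mathbb R$, $K\subset G$ and

$$x'(t)=\Big(A+\sum_{i=1}^m u_i(t)B_i\Big)x(t),\qquad u(t)\in U\ \text{ a.e. in }[0,T],\qquad x(0)=I. \tag{1.2}$$

Here $A,B_1,\dots,B_m\in\mathfrak{su}(N)$, the set $U\subset\mathbb R^m$ is nonempty and compact, and controls are measurable. Equation (1.2) is the Schrödinger equation of an $N$-level system driven by fields subject to hard bounds. A standard cost is the error with respect to a target gate $y\in G$,

$$\varphi_y(x):=1-N^{-2}\,|\operatorname{tr}(y^*x)|^2. \tag{1.3}$$

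Every local minimizer of $\varphi_y$ on $G$ is global. The control problem may nevertheless have local minimizers that are not global. They are called spurious minimizers, or traps.

Necessary optimality conditions serve to discard candidates. Frankowska and Tonon [9] showed how second order conditions do so when the control constraint is active. For a convex polytope, and for a set with smooth boundary along Lipschitz controls, they proved that a singular optimal control $\bar u$ satisfies the Goh condition [10] on the largest subspace $P_{\bar u(t)}$ tangent to $U$ at $\bar u(t)$. We ask how far variations of this kind can go. For which sets $U$ do they discard *every* spurious candidate?

Let $\sigma_U(h):=\max_{u\in U}\langle h,u\rangle$ and define

$$\kappa(U):=\operatorname*{ess\,inf}_{\|h\|=1}\ \operatorname{tr}\sigma_U''(h), \tag{1.4}$$

where $\sigma_U''$ is the Alexandrov second derivative. The trace is the sum of the principal radii of curvature of the convex hull of $U$ at the point with outer normal $h$. Let $N\ge4m$ and let $(A,B_1,\dots,B_m)$ lie outside a certain proper algebraic set, which does not depend on $U$. We prove that for every $M>0$ there are $c,C>0$ such that the following holds for all $U$ contained in the ball of radius $M$.

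* If $T\kappa(U)\ge C$, then the map $u(\cdot)\mapsto x(T)$ is onto and open for the $L^1$ topology (Theorem 4.1). For arbitrary $\varphi$ and $K$, a feasible control is then a local minimizer of (1.1) if and only if its endpoint is a local minimizer of $\varphi$ on $K$ (Theorem 7.1).
* If $T\kappa(U)<c$, then for $K=G$ and some $y\in G$, a constant control is a strict strong local minimizer of the gate error, and its error is positive (Theorem 5.1).

Thus, if $U$ has more than one point, the gate error is free of traps for long horizons if and only if $\kappa(U)>0$ (Corollary 7.2). The horizon from which the endpoint map is open has the exact order $1/\kappa(U)$.

For instance, a disk creates no traps for long horizons. Neither does a circle, which models control by the phase alone. A box creates traps for all long horizons. Rounding its corners with radius $\rho$ makes the endpoint map open after a time of order $1/\rho$, if $m\ge2$. The existence of tangent directions is not enough: for $1<p<2$ the $\ell^p$ ball has a $C^1$ boundary, yet $\kappa=0$.

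To describe the mechanism, write $B(v)=\sum v_iB_i$. For system (1.2) the Goh condition states that, for a multiplier $\mu\in\mathfrak{su}(N)$,

$$\big\langle\mu,\ [\,\bar x(t)^{-1}B(v)\bar x(t),\ \bar x(s)^{-1}B(w)\bar x(s)\,]\big\rangle=0,\qquad v\in P_{\bar u(t)},\ w\in P_{\bar u(s)}, \tag{1.5}$$

when $s=t$. It concerns singular controls only, and on the boundary of a disk it is void. On a long interval, the two-time identity (1.5) with $s\ne t$ becomes relevant for all controls. If it fails uniformly, a tangential variation of size $\varepsilon$ gains an amount of order $\varepsilon^2T^2$, while the price of staying in $U$ is at most of order $\varepsilon^2T/\kappa(U)$.

Two difficulties arise. An arbitrary compact set need not carry any curve along which to vary the control. Lemma 2.3 supplies a substitute by polarity, with directions that depend on $\varepsilon$. Also, (1.5) has to be excluded along all measurable controls, although the system has only finitely many parameters. We reduce this to a question about *constant complex* controls, which a dimension count settles.

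The absence of traps for unconstrained controls was argued by Rabitz, Hsieh and Rosenthal [17], by a reasoning that needs the endpoint map to be a submersion. Pechen and Tannor [16] found singular controls that are traps to second order, and de Fouquieres and Schirmer [7] found true traps. Pechen and Il'in [15] proved that the two-level Landau–Zener system with an unconstrained control has none. Submersive parametrizations of the group are constructed in [20]. The effect of constraints was explored numerically in [18]. When a hard bound is active, the obstruction is different from the one in the unconstrained theory, since ordinary nonsingular extremals can be local minimizers. We know of no earlier result that characterizes the control sets for which this happens.

Closest to our mechanism is the theorem of Le Brigant, Lichtenfelz and Preston [14] that every geodesic of an invariant Riemannian metric on a compact semisimple group has a conjugate point. There the drift is absent and all directions are controlled. We also borrow several ideas:

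* The second variation as a double integral of brackets, and the variation of time, are classical; see Agrachev and Gamkrelidze [1] and the book [2].
* The iteration in Section 4 follows the idea of Frankowska's open mapping principle [8].
* Lemma 3.1 adapts Bott's vanishing argument [3, 5].
* A different codimension count, for constant singular inputs of discrete-time systems, was made by Bochi and Gourmelon [4].

Section 2 contains the assumptions and the construction of variations. Section 3 treats the two-time Goh condition. Sections 4 and 5 deal with large and small values of $T\kappa(U)$. Section 6 shows that the assumptions are generic, and Section 7 draws the consequences for problem (1.1).

## 2. Preliminaries

Set $\mathfrak g=\mathfrak{su}(N)$, $\mathfrak g_{\mathbb C}=\mathfrak{sl}_N(\mathbb C)$ and $n=N^2-1$. Matrices carry the inner product $\langle a,b\rangle=\operatorname{Re}\operatorname{tr}(a^*b)$, and $d$ is the associated bi-invariant distance on $G$. The map $\exp:\mathfrak g\to G$ is $1$-Lipschitz, because its derivative at $a$ is $b\mapsto\int_0^1e^{ta}be^{(1-t)a}dt$. For $u\in\mathbb R^m$, $\xi=(\xi_0,\dots,\xi_m)\in\mathbb C^{m+1}$ and $\mu\in\mathfrak g$ we write

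$$X(u):=A+B(u),\qquad \mathbf A(\xi):=\xi_0A+\sum_{i=1}^m\xi_iB_i,\qquad \omega_\mu(a,b):=\langle\mu,[a,b]\rangle .$$

Note that $|\omega_\mu(a,b)|\le2\|\mu\|\|a\|\|b\|$. Denote by $\mathcal U_T$ the set of measurable maps $[0,T]\to U$ with the $L^1$ metric, and by $E_T:\mathcal U_T\to G$ the endpoint map of (1.2). All $L^q$ metrics with $1\le q<\infty$ give the same topology on $\mathcal U_T$.

**Definition 2.1.** A control $\bar u$ with trajectory $\bar x$ and $\bar x(T)\in K$ is a *local minimizer* of (1.1) if it is optimal among feasible controls in some neighborhood in $\mathcal U_T$. It is a *strong local minimizer* if it is optimal among feasible controls whose trajectories are uniformly close to $\bar x$.

A strong local minimizer is a local minimizer.

For $X,Y\in\mathfrak g_{\mathbb C}$ let

$$W(X,Y):=\operatorname{span}_{\mathbb C}\{X,\ Y,\ \operatorname{ad}_XY,\ \operatorname{ad}_X^2Y,\dots\}.$$

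For a subspace $W$, let $[W,W]$ be the span of the brackets of its elements. We use two assumptions, neither of which involves $U$.

**(H1)** For all linearly independent $\xi,\zeta\in\mathbb C^{m+1}$, the space $W=W(\mathbf A(\xi),\mathbf A(\zeta))$ satisfies $[W,W]=\mathfrak g_{\mathbb C}$.

**(H2)** For all $u,v\in\mathbb R^m$ with $v\neq0$, there is $k\in\{1,\dots,N-1\}$ with $\operatorname{tr}(X(u)^kB(v))\ne0$.

Assumption (H1) implies that $\mathbf A$ is injective.

Let $x'=X_1(t)x$ and $\tilde x'=X_2(t)\tilde x$, with $X_1,X_2\in L^1([0,T];\mathfrak g)$ and $x(0)=\tilde x(0)$. Then $\gamma=x^{-1}\tilde x$ solves $\gamma'=a\gamma$, $\gamma(0)=I$, where $a=x^{-1}(X_2-X_1)x$. Since $\gamma$ is unitary, iterating the integral equation gives

$$\|\gamma(t)-I\|\le\|a\|_1,\qquad \Big\|\gamma(T)-I-\int_0^Ta\Big\|\le\|a\|_1^2, \tag{2.1}$$

and, for small $\|a\|_1$,

$$\log\gamma(T)=\int_0^Ta+\frac12\iint_{s<t}[a(t),a(s)]\,ds\,dt+O(\|a\|_1^3). \tag{2.2}$$

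The convex function $\sigma_U$ has a second order Taylor expansion almost everywhere. Its distributional Hessian is a nonnegative measure whose absolutely continuous part is $\sigma_U''$; see [6, Chapter 6]. By homogeneity, (1.4) is well defined and $\Delta\sigma_U\ge\kappa(U)/\|h\|$ in the sense of distributions. For $m=1$ we have $\kappa(U)=0$.

If $\Delta\sigma_U\ge k$ on the ball with center $h_0$ and radius $r$, then $\sigma_U-k\|\cdot-h_0\|^2/2m$ is subharmonic there. Hence

$$\max_{\|h-h_0\|=r}\sigma_U(h)\ \ge\ \sigma_U(h_0)+\frac{kr^2}{2m}. \tag{2.3}$$

Let $\mathbb B$ be the closed unit ball of $\mathbb R^m$. Applying (2.3) to $\mathbb B$ we get

$$U\subset M\mathbb B\quad\Longrightarrow\quad\kappa(U)\le2mM. \tag{2.4}$$

**Remark 2.2.**

a) The number $\kappa(U)$ depends only on the convex hull $\operatorname{co}U$ and is invariant under translations.

b) A ball or a sphere of radius $\rho$ has $\kappa=(m-1)\rho$. A polytope or a finite set $P$ has $\kappa(P)=0$ and $\kappa(P+\rho\mathbb B)=(m-1)\rho$. The product of a disk of radius $\rho$ with any nonempty compact set has $\kappa\ge\rho$.

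c) Let $m\ge2$, $1<p<\infty$ and $q=p/(p-1)$. For the unit $\ell^p$ ball, almost everywhere
$$\operatorname{tr}\sigma_U''(h)=(q-1)\,\|h\|_{\ell^q}^{1-2q}\sum_{i\ne j}|h_i|^{q-2}|h_j|^q .$$
On the unit sphere this is bounded away from zero if $q\le2$. It tends to zero at the coordinate axes if $q>2$. Together with b), this shows that an $\ell^p$ ball has $\kappa>0$ exactly when $2\le p<\infty$.

The next lemma replaces the tangent subspace $P_u$.

**Lemma 2.3.** *Let $\kappa:=\kappa(U)>0$, $u\in U$ and $0<\varepsilon\le\kappa/(64m^3)$. There exist $v,b\in\mathbb R^m$ with*
$$\|v\|=1,\qquad\|b\|\le64m^3\varepsilon^2/\kappa,$$
*and probability measures $\nu_\alpha$, $\alpha\in[-1,1]$, affine in $\alpha$ and carried by a fixed finite subset of $U$, such that*
$$\int w\,d\nu_\alpha(w)=u+\varepsilon\alpha v+b,\qquad\int\|w-u\|\,d\nu_\alpha(w)\le2m\varepsilon .$$

*Proof.* After a translation $u=0$, so that $\sigma_U\ge0$. Set $\beta=128m^3\varepsilon^2/\kappa\le2\varepsilon$ and $D=\operatorname{co}U+\beta\mathbb B$. The polar body is
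$$D^\circ=\{h:\ \sigma_U(h)+\beta\|h\|\le1\}.$$
On $D^\circ$ we have $0\le\sigma_U\le1$ and $\|h\|\le1/\beta$, so $\Delta\sigma_U\ge\kappa\beta$ in its interior. By (2.3), a ball contained in $D^\circ$ has radius at most $(2m/\kappa\beta)^{1/2}=1/(8m\varepsilon)$.

By John's theorem [12], $D^\circ$ contains an ellipsoid whose dilation by the factor $m$ about its center contains $D^\circ$. In the direction $e$, $\|e\|=1$, of the shortest axis of this ellipsoid, $D^\circ$ therefore has width at most $1/(4\varepsilon)$. Since $0\in D^\circ$, we get $|\langle e,h\rangle|\le1/(4\varepsilon)$ on $D^\circ$. By the bipolar theorem, $\pm4\varepsilon e\in D$.

Hence there are two finitely supported probability measures on $U$ with barycenters within $\beta$ of $4\varepsilon e$ and of $-4\varepsilon e$. Their average $\nu$ satisfies
$$\Big\|\int w\,d\nu\Big\|\le\beta,\qquad\int|\langle e,w\rangle|\,d\nu\ge4\varepsilon-\beta\ge2\varepsilon .$$
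Let the unit vector $e_1$ maximize $\int|\langle e_1,w\rangle|\,d\nu$. Put $g(w)=\operatorname{sign}\langle e_1,w\rangle$ and $y=\int g(w)w\,d\nu$. Then $\|y\|$ is at least this maximum. So $\|y\|\ge2\varepsilon$ and $\int\|w\|\,d\nu\le m\|y\|$.

Set $\theta=\varepsilon/\|y\|\le1/2$. The measure $\theta(1+\alpha g)\nu$ is nonnegative and has mass at most one. Complete it to a probability measure $\nu_\alpha$ by an atom at $0$. The conclusion holds with $v=y/\|y\|$ and $b=\theta\int w\,d\nu$. □

## 3. A two-time Goh condition

In this section we show that under (H1) the identity (1.5), with the direction of the velocity added, fails uniformly on every interval of unit length. The first lemma says that an algebraic relation that holds along a trajectory also holds at a complex equilibrium.

**Lemma 3.1.** *Let $V$ be a finite dimensional complex vector space, let $\xi\mapsto L_\xi$ be a linear map $\mathbb C^{m+1}\to\operatorname{End}V$, and let $\mathcal C\subset\mathbb P(V)\times\mathbb P^m$ be a closed algebraic set. Suppose that $w:[0,1]\to V\setminus\{0\}$ is absolutely continuous, that $\xi:[0,1]\to\mathbb C^{m+1}\setminus\{0\}$ is measurable, and that*
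$$w'(t)=L_{\xi(t)}w(t),\qquad([w(t)],[\xi(t)])\in\mathcal C\qquad\text{a.e.}$$
*Then $\mathcal C$ contains a point $([w],[\xi])$ with $L_\xi w\in\mathbb Cw$.*

*Proof.* Let $\ell_\xi$ be the vector field induced by $L_\xi$ on $\mathbb P(V)$. Suppose that the conclusion fails. Then $\mathcal C$ is contained in the open set $\Omega$ where $w$ and $L_\xi w$ are independent, that is, where $\ell_\xi([w])\neq0$.

Choose a minimal closed algebraic set $\Sigma\subset\mathbb P(V)$ such that $E=\{t:[w(t)]\in\Sigma\}$ has positive measure. Then $\Sigma$ is irreducible, and the curve spends zero time in each proper algebraic subset of $\Sigma$. Almost every $t\in E$ is an accumulation point of $E$ at which $[w(t)]$ belongs to the regular part $\Sigma_{\rm reg}$. At such times the velocity, when it exists, is tangent to $\Sigma$. Thus the set
$$S=\{(y,[\xi])\in\mathcal C:\ y\in\Sigma_{\rm reg},\ \ell_\xi(y)\in T_y\Sigma\},$$
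which is Zariski closed in $\Sigma_{\rm reg}\times\mathbb P^m$, has a Zariski dense projection to $\Sigma$. In particular $r:=\dim\Sigma\ge1$.

The closure of $S$ maps onto $\Sigma$. Let $\Sigma_1$ be an irreducible closed subvariety of this closure, of least dimension among those that map onto $\Sigma$. Then $\dim\Sigma_1=r$. Indeed, otherwise all fibers would have positive dimension, and the section by a general hyperplane of $\mathbb P^m$ would still map onto $\Sigma$. At a general point $(y,[\xi])$ of $\Sigma_1$ the projection to $\Sigma$ is a local biholomorphism. So $\Sigma_1$ has there a nonzero tangent vector $\mathbf v$ of type $(1,0)$ that projects to $\ell_\xi(y)$.

Fix a Hermitian product $(\cdot,\cdot)$ on $V$, linear in the first variable, and use local holomorphic representatives $w,\xi$ on $\Omega$. Let $w^\perp\neq0$ be the component of $w$ orthogonal to $L_\xi w$, and let $f=(\cdot,w^\perp)/\|w^\perp\|^2\in V^*$. In coordinates,

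$$\sum_jf_jw_j=1,\qquad\sum_jf_j\,(L_\xi w)_j=0. \tag{3.1}$$

Consider the $(1,0)$-forms $\theta=\sum_jf_j\,dw_j$ and $\theta_0=\partial\log\|w\|^2$. Rescaling $\xi$ changes neither of them. Replacing $w$ by $gw$ adds $dg/g$ to both. Hence $\theta-\theta_0$, $\Theta=\bar\partial\theta$ and $\Theta_0=\bar\partial\theta_0$ are globally defined on $\Omega$.

The form $\Theta_0$ is a nonzero multiple of the pullback of the Fubini–Study form of $\mathbb P(V)$. Therefore $\int_{\Sigma_1}\Theta_0^r\ne0$. On the other hand, $dw(\mathbf v)$ is a linear combination of $w$ and $L_\xi w$. Applying $\bar\partial$ to (3.1) gives
$$\iota_{\mathbf v}\Theta=-\sum_jdw_j(\mathbf v)\,\bar\partial f_j=0.$$
So the top degree form $\Theta^r$ vanishes on the regular part of $\Sigma_1$.

Finally, $\Theta^r-\Theta_0^r=\bar\partial\psi$ with $\psi=(\theta-\theta_0)\wedge\sum_{j<r}\Theta^j\wedge\Theta_0^{r-1-j}$. The form $\psi$ has type $(r,r-1)$, so $\bar\partial\psi=d\psi$ on the regular part of $\Sigma_1$. By Stokes' theorem for compact analytic varieties [11, Chapter 0], $\int_{\Sigma_1}d\psi=0$. This is a contradiction. □

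Fix $M>0$. We call $(\tau,u,v,x)$ *admissible data* on an interval if $\tau,u,v$ are measurable, $x$ is absolutely continuous with values in $G$, and almost everywhere
$$\tfrac12\le\tau\le2,\qquad u\in M\mathbb B,\qquad v\in\mathbb R^m,\quad\|v\|=1,\qquad x'=\tau X(u)x .$$
The function $\tau$ represents a change of time. For $\alpha=(\alpha_0,\alpha_1)\in\mathbb R^2$ set

$$Z(t)\alpha:=x(t)^{-1}\big(\alpha_0X(u(t))+\alpha_1\tau(t)B(v(t))\big)x(t). \tag{3.2}$$

There is $R$, depending only on the system and on $M$, such that $\|Z(t)\alpha\|\le R$ for all $\alpha\in[-1,1]^2$.

**Theorem 3.2.** *Assume (H1). There is $c_0>0$, depending only on the system and on $M$, with the following property. For all admissible data on $[0,1]$ and every unit $\mu\in\mathfrak g$, there exist measurable $\alpha,\tilde\alpha:[0,1]\to[-1,1]^2$ such that*
$$\omega_\mu\Big(\int_0^1Z\tilde\alpha,\ \int_0^1Z\alpha\Big)\ge c_0 .$$

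*Proof.* Otherwise there are data $(\tau_k,u_k,v_k,x_k)$ and unit vectors $\mu_k$ for which the supremum of the left-hand side tends to zero. By symmetry, so does the supremum of its absolute value. Let $\Gamma_k=\int_0^1Z_kZ_k^*\,dt$, where $Z_k^*:\mathfrak g\to\mathbb R^2$ is the adjoint map. Along a subsequence, $\mu_k\to\mu$, $\Gamma_k\to\Gamma$, $x_k\to x$ uniformly, and $\tau_k(1,u_k)\to\xi$ weakly-$*$. Then $x'=\mathbf A(\xi)x$ and $\xi_0\ge1/2$.

Take for $\alpha$ and $\tilde\alpha$ fixed small multiples of $Z_k^*a$ and $Z_k^*b$, where $a,b\in\mathfrak g$. In the limit we obtain $\omega_\mu(\Gamma b,\Gamma a)=0$. Thus $W:=\operatorname{Im}\Gamma$ satisfies $[W,W]\ne\mathfrak g$.

Let $P$ be the orthogonal projection onto $W^\perp$. Then $\int_0^1\|PZ_k\|^2dt=\operatorname{tr}(P\Gamma_kP)\to0$. Passing to the weak limit in the first column of $\tau_kPZ_k$ gives
$$P\big(x(t)^{-1}\mathbf A(\xi(t))x(t)\big)=0\quad\text{a.e.}$$
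The second column shows that the continuous function $t\mapsto\min_{\|v\|=1}\|P(x(t)^{-1}B(v)x(t))\|$ vanishes. Let $W_t$ be the complexification of $x(t)Wx(t)^{-1}$. Since $\xi_0\ne0$, for a.e. $t$ there is a plane $\Pi\subset\mathbb C^{m+1}$ with $\xi(t)\in\Pi$ and $\mathbf A(\Pi)\subset W_t$. In particular $l:=\dim W\ge2$.

Let $\mathcal C$ be the set of pairs $(\widetilde W,[\xi])$, with $\widetilde W$ an $l$-dimensional subspace of $\mathfrak g_{\mathbb C}$, such that
$$[\widetilde W,\widetilde W]\ne\mathfrak g_{\mathbb C}\quad\text{and}\quad\mathbf A(\Pi)\subset\widetilde W\ \text{ for some plane }\Pi\ni\xi .$$
It is the projection of a closed algebraic set along the Grassmannian of planes, so it is closed and algebraic. Represent subspaces by their Plücker vectors in $V=\Lambda^l\mathfrak g_{\mathbb C}$. Let $L_\xi$ be the operator on $V$ induced, as a derivation, by $\operatorname{ad}_{\mathbf A(\xi)}$. A Plücker vector of $W_t$ solves $w'=L_{\xi(t)}w$.

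Lemma 3.1 yields $(\widetilde W,[\xi])\in\mathcal C$ such that $\widetilde W$ is invariant under $\operatorname{ad}_{\mathbf A(\xi)}$. If $\xi,\zeta$ is a basis of the corresponding plane, then $W(\mathbf A(\xi),\mathbf A(\zeta))\subset\widetilde W$. This contradicts (H1). □

On a long interval these local contributions add up quadratically.

**Lemma 3.3.** *Assume (H1). There are $c_1,T_1>0$, depending only on the system and on $M$, with the following property. For $T\ge T_1$, all admissible data on $[0,T]$ and every unit $\mu\in\mathfrak g$, there is a measurable $\alpha:[0,T]\to[-1,1]^2$ such that $z=Z\alpha$ satisfies*
$$\int_0^T\alpha_0=0,\qquad\int_0^Tz=0,\qquad\iint_{s<t}\omega_\mu(z(t),z(s))\,ds\,dt\ge c_1T^2 .$$

*Proof.* On each interval $I_j=[j-1,j]$, $1\le j\le\lfloor T\rfloor$, Theorem 3.2 gives $\alpha^j,\tilde\alpha^j$ such that $a_j=\int_{I_j}Z\alpha^j$ and $b_j=\int_{I_j}Z\tilde\alpha^j$ satisfy
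$$\omega_\mu(b_j,a_j)\ge c_0,\qquad\|a_j\|,\|b_j\|\le R.$$
Set $k=n+2$ and $\delta=c_0/(32k^2R)$. Cover the product of two balls of radius $R$ in $\mathfrak g$ by $J$ sets of diameter at most $\delta$, where $J$ is independent of $T$. Put $L=\lfloor T/(4kJ)\rfloor$, and take $T$ so large that $L\ge1$. We can select $4kL$ intervals whose pairs $(a_j,b_j)$ lie in the same set. Let $(a,b)$ be one of these pairs.

Split the selected intervals, in their natural order, into $4k$ consecutive groups of $L$ intervals. Let $\lambda\in\mathbb R^k$ be a unit vector. For $l=1,\dots,k$, define $\alpha$ on the intervals $I_j$ of the groups $4l-3$, $4l-2$, $4l-1$, $4l$ respectively as
$$\lambda_l\alpha^j,\qquad\lambda_l\tilde\alpha^j,\qquad-\lambda_l\alpha^j,\qquad-\lambda_l\tilde\alpha^j .$$
Set $\alpha=0$ elsewhere. The first two requirements of the lemma are $n+1$ linear equations for $\lambda$. We choose $\lambda$ satisfying them.

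Let $e_j=\int_{I_j}z$. The double integral differs from $\sum_{i<j}\omega_\mu(e_j,e_i)$ by at most $4kLR^2$. On the selected intervals, replace $e_j$ by the corresponding vector $\lambda_la$, $\lambda_lb$, $-\lambda_la$ or $-\lambda_lb$. This changes the sum by at most $\frac12(4kL)^2\cdot4R\delta=c_0L^2$.

For each $l$ the new vectors add up to zero, so the terms involving two different values of $l$ cancel. The terms with a single $l$ add up to $2L^2\lambda_l^2\,\omega_\mu(b,a)$. The double integral is therefore at least $c_0L^2-4kLR^2$, which proves the lemma. □

## 4. Second order variations on long time intervals

**Theorem 4.1.** *Assume (H1) and let $M>0$. There is $C>0$, depending only on the system and on $M$, such that the following holds whenever $U\subset M\mathbb B$ and $T\kappa(U)\ge C$.*

*(i) The map $E_T:\mathcal U_T\to G$ is open and onto.*

*(ii) There are $\delta,\Lambda>0$ such that, for every trajectory $\bar x$ of (1.2) and every $y\in G$ with $d(y,\bar x(T))\le\delta$, some trajectory $x$ of (1.2) satisfies*
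$$x(T)=y,\qquad\|x-\bar x\|_\infty\le\Lambda\,d(y,\bar x(T))^{1/2}.$$

*Proof.* Write $\kappa=\kappa(U)$. For a bounded measurable $\tau$ and a bounded control $u$, let $F(\tau,u)=x(T)$, where $x'=\tau X(u)x$ and $x(0)=I$.

*Step 1. A variation in a prescribed direction.* We claim that, if $C$ is large enough, there are $\varepsilon_0,k_3>0$ and $0<k_1<k_2$ with the following property. Let $\frac12\le\tau\le2$, $u\in\mathcal U_T$, $\mu\in\mathfrak g$, $\|\mu\|=1$ and $0<\varepsilon\le\varepsilon_0$. Then there are $\tilde\tau$, $\tilde u\in\mathcal U_T$ and $\eta\in\mathfrak g$ such that

$$\int_0^T\tilde\tau=\int_0^T\tau,\qquad\|\tilde\tau-\tau\|_\infty\le\varepsilon,\qquad\|\tilde u-u\|_1\le k_3\varepsilon, \tag{4.1}$$

$$F(\tilde\tau,\tilde u)=F(\tau,u)e^{\eta},\qquad\langle\mu,\eta\rangle\ge k_1\varepsilon^2,\qquad\|\eta\|\le k_2\varepsilon^2. \tag{4.2}$$

These constants, and those in $O(\cdot)$ below, may depend on $T$ and $U$, but not on $\tau,u,\mu,\varepsilon$.

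By (2.1), replacing $u$ by a $U$-valued step function at $L^1$ distance at most $\varepsilon^3$ changes $F(\tau,u)$ by $O(\varepsilon^3)$. So we may suppose that $u$ is a step function. Apply Lemma 2.3 to each of its values. This gives step functions $v(t)$, $b(t)$ and measures $\nu_{t,\alpha}$, all carried by one finite set $\{w_1,\dots,w_r\}\subset U$.

Take $C\ge2mMT_1$, so that $T\ge T_1$ by (2.4). Let $\alpha=(\alpha_0,\alpha_1)$ and $z$ be given by Lemma 3.3 for the data $(\tau,u,v,x)$ and for $\mu$. Define
$$\tilde\tau=\tau+\varepsilon\alpha_0,\qquad\hat u=u+\varepsilon\alpha_1v+b .$$
Then
$$x^{-1}\big(\tilde\tau X(\hat u)-\tau X(u)\big)x=\varepsilon z+\varrho,\qquad\varrho=x^{-1}\big(\varepsilon^2\alpha_0\alpha_1B(v)+\tilde\tau B(b)\big)x .$$
By Lemma 2.3 and (2.4), $\|\varrho\|_\infty\le C_1\varepsilon^2/\kappa$ for $\varepsilon\le1$, where $C_1$ depends only on the system and on $M$. By (2.2) and $\int z=0$, we have $F(\tilde\tau,\hat u)=F(\tau,u)e^{\hat\eta}$ with
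$$\hat\eta=\int_0^T\varrho+\frac{\varepsilon^2}2\iint_{s<t}[z(t),z(s)]\,ds\,dt+O(\varepsilon^3).$$
Thus $\hat\eta=O(\varepsilon^2)$. If also $C\ge4C_1/c_1$, then

$$\langle\mu,\hat\eta\rangle\ \ge\ \varepsilon^2\Big(\frac{c_1T^2}2-\frac{C_1T}\kappa\Big)+O(\varepsilon^3)\ \ge\ \frac{c_1T^2}4\,\varepsilon^2+O(\varepsilon^3). \tag{4.3}$$

It remains to replace $\hat u$ by a control with values in $U$. Write $\nu_{t,\alpha_1(t)}=\sum_j\pi_j(t)\delta_{w_j}$, so that $\hat u=\sum_j\pi_jw_j$. Divide $[0,T]$ into small intervals $I$, and divide each $I$ into subintervals of lengths $\int_I\pi_j$. On the $j$-th subinterval put $\tilde u=w_j$.

As the mesh tends to zero, the characteristic function of $\{\tilde u=w_j\}$ tends weakly-$*$ to $\pi_j$. Hence $F(\tilde\tau,\tilde u)\to F(\tilde\tau,\hat u)$ and
$$\|\tilde u-u\|_1\to\int_0^T\sum_j\pi_j(t)\|w_j-u(t)\|\,dt\le2mT\varepsilon .$$
For small $\varepsilon_0$ and a fine enough mesh, (4.1) and (4.2) follow from these limits and (4.3).

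*Step 2. Iteration.* Let $\bar u$ be a control with trajectory $\bar x$, and put $d_0=d(\bar x(T),y)$. Start from $(\tau_0,u_0)=(1,\bar u)$. Given $(\tau_j,u_j)$, let $d_j=d(F(\tau_j,u_j),y)$, and stop if $d_j=0$. Otherwise write $y=F(\tau_j,u_j)e^{d_j\mu}$ with $\|\mu\|=1$. Apply Step 1 with $\varepsilon_j^2=k_1d_j/k_2^2$ to obtain $(\tau_{j+1},u_{j+1})$. Since $\exp$ is $1$-Lipschitz,
$$d_{j+1}^2\le\|d_j\mu-\eta\|^2\le d_j^2-2k_1d_j\varepsilon_j^2+k_2^2\varepsilon_j^4=\Big(1-\frac{k_1^2}{k_2^2}\Big)d_j^2 .$$
Therefore $\sum_j\varepsilon_j=O(\sqrt{d_0})$. If $d_0\le\delta$ with $\delta$ small, then $\varepsilon_j\le\varepsilon_0$ and $\frac12\le\tau_j\le2$ at each stage, so the construction can be continued. By (4.1) the sequence converges in $L^\infty\times\mathcal U_T$ to a pair $(\tau,u)$ with
$$F(\tau,u)=y,\qquad\int_0^T\tau=T,\qquad\|\tau-1\|_\infty+\|u-\bar u\|_1=O(\sqrt{d_0}).$$

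*Step 3. Return to the original time.* The map $\phi(t)=\int_0^t\tau$ is a bi-Lipschitz bijection of $[0,T]$. Let $x$ solve $x'=\tau X(u)x$, $x(0)=I$. Then $x\circ\phi^{-1}$ is the trajectory of (1.2) with control $u\circ\phi^{-1}$, and it ends at $y$. By (2.1) and the Lipschitz continuity of $\bar x$, it lies within $O(\sqrt{d_0})$ of $\bar x$. This proves (ii). The image of $E_T$ thus contains its own $\delta$-neighborhood, so it equals $G$.

Finally,
$$\|u\circ\phi^{-1}-\bar u\|_1\le2\|u-\bar u\|_1+\|\bar u\circ\phi^{-1}-\bar u\|_1 .$$
For fixed $\bar u$ the last term tends to zero with $d_0$. This is clear when $\bar u$ is continuous, and it follows in general by density, since $\phi'\le2$. So $E_T$ is open at $\bar u$. □

## 5. Local minimizers created by control constraints

**Theorem 5.1.** *Assume (H2) and let $M>0$. There is $c>0$, depending only on the system and on $M$, with the following property. If $U\subset M\mathbb B$, $T>0$ and $T\kappa(U)<c$, then there are $\bar u\in U$ and $y\in G$ such that the constant control $\bar u$ is a strict strong local minimizer of (1.1) for $\varphi=\varphi_y$ and $K=G$, and $\varphi_y(E_T(\bar u))>0$.*

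*Proof.* For $u\in M\mathbb B$ and $1\le k<N$, let $\mu_k(u)\in\mathfrak g$ be the traceless part of $i(-iX(u))^k$. By (H2) the matrix with entries $\langle\mu_k(u),B_j\rangle$ has rank $m$. It is continuous in $u$, so its right inverses can be chosen uniformly bounded. Hence there is $\lambda_0>0$ such that, for all $u\in M\mathbb B$ and all unit $h\in\mathbb R^m$, we can find $\mu\in\mathfrak g$ and $\lambda\ge\lambda_0$ with

$$\|\mu\|=\tfrac12,\qquad[\mu,X(u)]=0,\qquad\langle\mu,B(w)\rangle=\lambda\langle h,w\rangle\quad\forall\,w\in\mathbb R^m. \tag{5.1}$$

Let $T\kappa(U)<c$, with $c$ to be fixed below. Choose a unit vector $h$ at which $\sigma_U$ has a second order expansion with $\operatorname{tr}\sigma_U''(h)<c/T$. The gradient $\bar u=\nabla\sigma_U(h)$ is the unique maximizer of $\langle h,\cdot\rangle$ on $U$. Since $\sigma''_U(h)\ge0$, there is $r_0>0$ such that
$$\langle h+k,w\rangle\le\sigma_U(h+k)\le\langle h+k,\bar u\rangle+\frac c{2T}\|k\|^2\qquad\forall\,w\in U,\ \|k\|\le r_0 .$$
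For $u\in\mathcal U_T$ set $D=\|u-\bar u\|_1$ and $J=\int_0^T\langle h,\bar u-u(t)\rangle\,dt$. Take $w=u(t)$, take $k$ of length $r$ in the direction of $u(t)-\bar u$, and integrate. We obtain

$$J\ge rD-\frac c2r^2\qquad\forall\,r\in[0,r_0]. \tag{5.2}$$

In particular $J\ge D^2/(2c)$ whenever $D\le cr_0$.

Let $\mu,\lambda$ satisfy (5.1) for $\bar u$ and $h$. The matrix $q=(I+\mu^2)^{1/2}+\mu$ is unitary. Its trace $\theta$ is real and $1\le\theta<N$. Moreover $\operatorname{Re}\operatorname{tr}(q^*a)=\langle\mu,a\rangle$ for all $a\in\mathfrak g$. Put $\bar x(t)=e^{tX(\bar u)}$, and let $y\in G$ be a scalar multiple of $\bar x(T)q$. Then $\varphi_y(\bar x(T))=1-\theta^2/N^2>0$.

Let $x$ be the trajectory of $u$, and let $\gamma=\bar x^{-1}x$ and $a=\bar x^{-1}B(u-\bar u)\bar x$. As $\mu$ commutes with $\bar x(t)$, (5.1) gives $\langle\mu,\int_0^Ta\rangle=-\lambda J$. By (2.1), for $D\le\min\{1,cr_0\}$,
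$$|\operatorname{tr}(y^*x(T))|^2=|\operatorname{tr}(q^*\gamma(T))|^2\le\theta^2-2\theta\lambda J+C_2D^2\le\theta^2-\Big(\frac{\lambda_0}c-C_2\Big)D^2,$$
where $C_2>0$ depends only on $N$ and the $B_i$. Fix $c=\lambda_0/(2C_2)$. Then $\varphi_y(x(T))>\varphi_y(\bar x(T))$ whenever $D$ is small and positive.

It remains to see that $D\to0$ when $\|x-\bar x\|_\infty\to0$. We have
$$\int_0^Ta=\gamma(T)-I-\int_0^Ta(\gamma-I)\,dt,$$
and $\|a\|_1$ is bounded. So $J\to0$. By (5.2), $\limsup D\le cr/2$ for every $r\in(0,r_0]$, which ends the proof. □

## 6. Genericity of the assumptions

**Theorem 6.1.** *If $N\ge4m$, then (H1) and (H2) hold for all $(A,B_1,\dots,B_m)$ outside a proper real algebraic subset of $\mathfrak g^{m+1}$.*

The difficulty is that the complex span of $A,B_1,\dots,B_m$ contains matrices with multiple eigenvalues and with resonances. We handle them with the following lemma. Its proof removes an extreme point, as in Freiman's lemma [19, Chapter 5].

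**Lemma 6.2.** *Let $S$ be a finite subset of a real vector space, with affine hull of dimension $s$.*

*(a) Let $S$ be colored with exactly $b\ge2$ colors. Then, up to sign, there are at least $s+b-2$ distinct differences of points of different colors.*

*(b) Let $\lambda$ be a nonzero vector, and let $\mathcal M$ consist of the midpoints of $q\ge1$ distinct pairs $\{y,y+\lambda\}\subset S$. Then, up to sign, $S-\mathcal M$ contains at least $s+q-1$ distinct nonzero vectors.*

*Proof.* If $b=2$, or if $q=1$, the vectors in question span a space of dimension $s$, and the claim follows. Otherwise we use induction on the cardinality of $S$. Choose a linear function $\ell$ that is injective on $S$, and let $x,x_-\in S$ be its maximizer and its minimizer. Remove $x$, and denote by $S',s',b',q'$ the new objects. It suffices to show that the removal loses at least $(s-s')+(b-b')$ vectors in (a), and $(s-s')+(q-q')$ vectors in (b), counted up to sign.

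(a) Here $b\ge3$, so $b'\ge2$. If $s'=s-1$, the differences between $x$ and points of two other colors are not parallel to the affine hull of $S'$. They are distinct up to sign, so two vectors are lost. If $s'=s$ and $b'=b-1$, then $x$ is alone in its color, and $x-x_-$ is lost.

(b) The point $x$ belongs to at most one of the pairs. If it does, we remove that pair too. Then $q'\ge1$, so $\lambda$ is parallel to the affine hull of $S'$. If $q'=q-1$, it follows that $s'=s$. In this case the maximizers of $\ell$ on both $S$ and $\mathcal M$ are removed, so the maximum of $|\ell|$ on $S-\mathcal M$ strictly decreases. If $q'=q$ and $s'=s-1$, then $x-z$ is lost for any $z\in\mathcal M$. □

**Lemma 6.3.** *In $\mathfrak g_{\mathbb C}^2$ consider the algebraic sets*
$$\mathcal D_1=\{(X,Y):[W(X,Y),W(X,Y)]\ne\mathfrak g_{\mathbb C}\},\qquad\mathcal D_2=\{(X,Y):\operatorname{tr}(X^kY)=0,\ 1\le k<N\}.$$
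*Their complex codimensions are at least $(N-1)/2$ and $N-1$ respectively.*

*Proof.* Let $X$ have distinct eigenvalues $x_1,\dots,x_a$, with generalized eigenspaces $V_1,\dots,V_a$. Let $n_{ik}$ be the number of Jordan blocks of size at least $k$ in $V_i$. The centralizer of $X|_{V_i}$ has dimension $z_i=\sum_kn_{ik}^2$. Put $z=\sum_iz_i\ge N$.

Let $E\subset\mathbb R^a$ be the space of real solutions of all those equations $t_i-t_j=t_k-t_l$ that $(x_1,\dots,x_a)$ satisfies. It contains the constant vectors. Write $\dim E=s+1$, so that $s\le a-1$. The coordinate functions form a set $S=\{\hat x_1,\dots,\hat x_a\}\subset E^*$ with affine hull of dimension $s$. Since $E$ contains the real and imaginary parts of $(x_i)$,

$$\hat x_i-\hat x_j=\hat x_k-\hat x_l\iff x_i-x_j=x_k-x_l. \tag{6.1}$$

Divide $\mathfrak g_{\mathbb C}$ into finitely many constructible classes according to $a$, the numbers $n_{ik}$ and $E$. Within a class the traceless spectrum depends on at most $s$ parameters, and each conjugacy class has dimension $N^2-z$. So the class has codimension at least

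$$z-1-s\ \ge\ N-a. \tag{6.2}$$

The matrices $I,X,\dots,X^{a-1}$ are independent. Hence the fiber of $\mathcal D_2$ over $X$ has codimension at least $a-1$. With (6.2), this proves the assertion on $\mathcal D_2$.

We claim that for $a\ge2$ the fiber of $\mathcal D_1$ over $X$ has codimension at least

$$s-(z-a). \tag{6.3}$$

By (6.2), the part of $\mathcal D_1$ over each class then has codimension at least $\max\{a-1,N-a\}\ge(N-1)/2$. For $a=1$ this bound follows from (6.2) alone.

To prove the claim, let $(X,Y)\in\mathcal D_1$ and $W=W(X,Y)$. The annihilator of $[W,W]$ for the trace form is nonzero and invariant under $\operatorname{ad}_X$. So it contains some $p\ne0$ with $[X,p]=\lambda p$, where $\lambda$ is one of the finitely many eigenvalues of $\operatorname{ad}_X$.

Let $\mathfrak g_\beta$ be the generalized eigenspaces of $\operatorname{ad}_X$. They are formed by the blocks $\operatorname{Hom}(V_j,V_i)$ with $x_i-x_j=\beta$. The components $Y_\beta$ of $Y$ belong to $W$. Therefore

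$$\operatorname{tr}\big([p,Y_{\gamma-\lambda/2}]\,Y_{-\gamma-\lambda/2}\big)=0\qquad\forall\,\gamma\in\mathbb C. \tag{6.4}$$

Call $\gamma\ne0$ *active* if $[p,\mathfrak g_{\gamma-\lambda/2}]\ne0$. The trace form pairs $\mathfrak g_\beta$ and $\mathfrak g_{-\beta}$ nondegenerately, so (6.4) is a nontrivial equation for every active $\gamma$. Different pairs $\pm\gamma$ involve disjoint sets of variables. For fixed $p$, the solutions $Y$ of (6.4) thus have codimension at least $\mathsf c(p)$, the number of active values up to sign. We compare $\mathsf c(p)$ with the number of parameters in $[p]$.

*Case $\lambda=0$.* The matrix $p$ is block diagonal, with blocks $p_i$ commuting with $X|_{V_i}$. Give two indices $i\ne j$ the same color if and only if $p_i$ and $p_j$ are the same scalar. There are $b\ge2$ colors, since $p$ is nonzero and traceless and $a\ge2$.

If $i$ and $j$ have different colors, then $p$ does not commute with all of $\operatorname{Hom}(V_j,V_i)$, so $x_i-x_j$ is active. By (6.1) and Lemma 6.2(a), $\mathsf c(p)\ge s+b-2$. The traceless matrices $p$ with a given coloring lie in a vector space of dimension at most $b+\sum_i(z_i-1)-1$. So $[p]$ depends on at most $b-2+z-a$ parameters. Subtracting gives (6.3).

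*Case $\lambda\ne0$.* Let $\mathcal P$ be the set of pairs $(i,j)$ for which the block $p_{ij}\in\operatorname{Hom}(V_j,V_i)$ is nonzero, and let $q$ be its cardinality. We have $x_i-x_j=\lambda$ on $\mathcal P$. So each index occurs at most once in the first place and at most once in the second.

The block $p_{ij}$ intertwines the nilpotent parts of $X$ on $V_j$ and $V_i$. It therefore lies in a space of dimension $\sum_kn_{ik}n_{jk}\le(z_i+z_j)/2$. For a given $\mathcal P$, the point $[p]$ thus depends on at most $q-1+z-a$ parameters.

Let $(i,j)\in\mathcal P$, let $k$ be any index, and let $H\in\operatorname{Hom}(V_i,V_k)$. The $(k,j)$ block of $[p,H]$ is $-Hp_{ij}$, which is nonzero for a suitable $H$. If $k=i$, we may subtract a multiple of the identity to make $H$ traceless. So $x_k-(x_i+x_j)/2$ is active unless it is zero.

This number equals both $(x_k-x_j)-\lambda/2$ and $\lambda/2-(x_i-x_k)$. By (6.1), such numbers vanish, or coincide up to sign, exactly when the corresponding vectors $\hat x_k-(\hat x_i+\hat x_j)/2$ do. Also by (6.1), $\hat x_i-\hat x_j$ is the same for all $(i,j)\in\mathcal P$. Lemma 6.2(b) gives $\mathsf c(p)\ge s+q-1$. Subtracting gives (6.3) again. □

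*Proof of Theorem 6.1.* For $N\ge4m$, both sets of Lemma 6.3 have codimension at least $2m$. For independent $\xi,\zeta$, the linear map $\mathbf A\mapsto(\mathbf A(\xi),\mathbf A(\zeta))$ from $\mathfrak g_{\mathbb C}^{m+1}$ to $\mathfrak g_{\mathbb C}^2$ is onto. So the preimages of $\mathcal D_1$ and $\mathcal D_2$ have codimension at least $2m$.

The condition in (H1) depends only on the flag $\mathbb C\xi\subset\operatorname{span}(\xi,\zeta)$, and these flags form a variety of dimension $2m-1$. The complexified condition in (H2) depends on $(u,[v])\in\mathbb C^m\times\mathbb P^{m-1}$, which has the same dimension. Hence the complex tuples violating either condition form a constructible set of positive codimension. It lies in the zero set of a nonzero polynomial, and this polynomial cannot vanish identically on the real form $\mathfrak g^{m+1}$. □

## 7. Consequences for the Mayer problem

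The next statement needs no regularity of $\varphi$ or $K$, and no calmness assumption.

**Theorem 7.1.** *Assume (H1). Let $U\subset M\mathbb B$ and $T\kappa(U)\ge C$, with $C$ as in Theorem 4.1. Let $\varphi:G\to\mathbb R$ and $K\subset G$ be arbitrary, and let $\bar u\in\mathcal U_T$ satisfy $E_T(\bar u)\in K$. The following are equivalent:*

*(i) $\bar u$ is a local minimizer of (1.1);*

*(ii) $\bar u$ is a strong local minimizer of (1.1);*

*(iii) $E_T(\bar u)$ is a local minimizer of $\varphi$ on $K$.*

*Proof.* The implications (iii) ⇒ (ii) ⇒ (i) follow from the definitions. By Theorem 4.1, $E_T$ maps every neighborhood of $\bar u$ onto a neighborhood of $E_T(\bar u)$. So (i) implies (iii). □

**Corollary 7.2.** *Assume (H1) and (H2), which hold generically when $N\ge4m$. Let $U$ be a compact set with at least two points, and let $K=G$.*

*(i) If $\kappa(U)>0$, then for all sufficiently large $T$ and every $y\in G$, each local minimizer of (1.1) with $\varphi=\varphi_y$ has zero error and is global.*

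*(ii) If $\kappa(U)=0$, then for every sufficiently large $T$ there is $y\in G$ such that (1.1) with $\varphi=\varphi_y$ has a strict strong local minimizer that is not global.*

*Proof.* (i) By Theorem 7.1 it is enough to show that $\varphi_y$ vanishes at each of its local minimizers $x\in G$. Multiply $y^*x$ by a phase to obtain $g\in U(N)$ with $\operatorname{tr}g\ge0$. Since $|\operatorname{tr}|$ is invariant under phases, $g$ is a local maximizer of $|\operatorname{tr}|$ on $U(N)$, and hence of $\operatorname{Re}\operatorname{tr}$. Varying the eigenvalues of $g$ one at a time shows that $g=I$.

(ii) Let $u_1\ne u_2$ belong to $U$. By (H1), $X(u_1)$ and $X(u_2)$ generate $\mathfrak g$. Jurdjevic and Sussmann [13, Section 7] proved that on a compact connected semisimple group this implies the existence of a time $T_2$ at which every point is reached exactly, by controls with values in $\{u_1,u_2\}$. The same is then true for every $T\ge T_2$. For such $T$ the minimal gate error is zero for every target. Since $T\kappa(U)=0$, Theorem 5.1 provides a strict strong local minimizer with positive error. □

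**Remark 7.3.**

a) In case (i), local minimizers are also global for the costs $\varphi(x)=-\operatorname{tr}(x\rho x^*O)$ with $\rho$ and $O$ Hermitian, which describe observables and state transfers. Indeed, at a local minimizer on $G$ the matrices $x\rho x^*$ and $O$ commute. In a common eigenbasis, a rotation by the angle $t$ in the $(i,j)$-plane adds $(\rho_i-\rho_j)(O_i-O_j)\sin^2t$ to the cost. So the two spectra are similarly ordered, and this determines the value of $\varphi$.

b) Under the assumptions of Theorem 5.1 the map $E_T$ is not open, because $\varphi_y$ has no local minimizer on $G$ with a positive value. Under (H1) and (H2), the horizon from which $E_T$ is open therefore lies between $c/\kappa(U)$ and $C/\kappa(U)$.

c) The constant $C$ comes from a compactness argument and is not explicit. The bound $N\ge4m$ is used only in Theorem 6.1 and is not claimed to be optimal. For Hamiltonians with a prescribed structure, (H1) and (H2) have to be checked separately. Controls that are optimal only against $L^\infty$-small perturbations are not covered by Theorem 7.1.
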